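# Consistently estimable entropy-type functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of entropies and divergences are usually proved consistent under conditions stronger than finiteness of the target. We determine when such conditions are unavoidable, for three families of functionals. A linear combination of Shannon entropies and cross-entropies of marginal densities has a consistent estimator if and only if it is a linear combination of unconditional mutual informations and Kullback–Leibler divergences that are finite throughout the model. The Rényi-type functional of a connected database join can be estimated whenever it is finite if and only if the join is a self-join along a weakly norming hypergraph. The integral of a function of several densities can be estimated if and only if the integrand is dominated by the convex envelope of the integrability condition. In each case, binning or counting $\epsilon$-close observations succeeds whenever any method does. For example, finiteness suffices for dual total correlation but not for interaction information or differential variability, and it suffices for the density power divergence of order $s>1$ exactly when $s\le2$.

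*AMS 2020 subject classification:* 62G05, 62G20, 94A17

## 1 Introduction

Suppose that independent samples are drawn from densities $p_1$ and $p_2$ on $R^d$. Källberg and Seleznjev (2012) count $\epsilon$-close observations in such samples to estimate the Rényi entropy functionals
$$q_{k_1,k_2}:=\int p_1^{k_1}p_2^{k_2}\,dx .$$
These give the Rényi entropies of integer order, the differential variability $-\log q_{1,1}$ (Seleznjev and Thalheim, 2010) and, for integer $s$, the density power divergence (Basu et al., 1998)
$$D_s:=\int\Big(\frac{1}{s-1}p_1^s-\frac{s}{s-1}p_1p_2^{s-1}+p_2^s\Big)dx,\qquad s>1 .$$
Wider families arise when an observation has several components. Products of densities with shared arguments describe the sizes of approximate joins in random databases. Logarithms of marginal densities give Shannon-type characteristics, such as the conditional mutual information
$$I(X_1;X_2\mid X_3)=\mathrm E\log\frac{p_{123}(X_1,X_2,X_3)\,p_3(X_3)}{p_{13}(X_1,X_3)\,p_{23}(X_2,X_3)} .$$

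Källberg and Seleznjev prove consistency when both densities lie in $L_{k_1+k_2}$, and describe this assumption as minimal. The functionals can, however, be finite without it. In this paper we ask when finiteness alone permits consistent estimation, and what must be added when it does not. We obtain necessary and sufficient conditions for Shannon-type functionals (Theorem 1), for joins (Theorem 2), and for integrals of functions of several densities (Theorem 3).

Finiteness is known to suffice for discrete entropy (Antos and Kontoyiannis, 2001), Kullback–Leibler divergence (Wang et al., 2005) and mutual information (Silva and Narayanan, 2010). It does not suffice for nearest-neighbor estimators of entropy (Penrose and Yukich, 2009; Devroye and Györfi, 2021). Donoho (1988), Pichler et al. (2020) and Shah and Peters (2020) prove that related problems have no solution with uniform guarantees, which does not exclude pointwise consistency. Le Cam and Schwartz (1960) and Dembo and Peres (1994) give abstract topological criteria for consistent estimation and testing. These do not identify the functionals that satisfy them.

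Several of our tools are borrowed. Baire category is used for impossibility results by Dembo and Peres (1994); see also Cholaquidis et al. (2023). Weakly norming graphs and the tensor power argument come from Hatami (2010), and Doležal et al. (2022) relate these graphs to monotonicity under averaging. Lemma 3 uses a random coding construction due to Matúš (2007). That lemma is a quantitative entropy analogue of Crapo's (1967) theorem that the beta invariant detects connectedness of a matroid.

We now fix notation. We observe $m$ independent i.i.d. samples of size $n$ from densities $p=(p_1,\dots,p_m)$. A functional $T$ is *estimable* on a model $\mathcal P$ if there are Borel functions $T_n$ of the data such that $T_n\to T(p)$ in probability for every $p\in\mathcal P$. No rate or uniformity is required. The *natural domain* of $T$ is the model on which its defining integral converges absolutely.

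Write $|A|$ for the volume of $A$, or its cardinality if $A$ is finite, and $U(A)$ for the uniform density on $A$. Let $B_\epsilon$ be a ball of radius $\epsilon$ in $R^d$. Let $\mathcal A_j$ be the partition of $R^d$ into the dyadic cubes of side $2^{-j}$ in $[-j,j)^d$ and the remaining set. The phrase "$j=j(n)\to\infty$ slowly enough" refers to a deterministic speed that may depend on the functional but not on the densities.

Sections 2 and 3 treat Shannon-type and Rényi-type functionals, respectively. Applications are given in Section 4 and proofs in Section 5.

## 2 Estimation of Shannon-type functionals

Let $X=(X_1,\dots,X_k)$, $X_i\in R^d$, have density $p$. Let the second sample have density $\tilde p$, where $p\ll\tilde p$. For nonempty $S\subset\{1,\dots,k\}$, denote the marginals by $p_S$ and $\tilde p_S$, and put
$$\xi:=\Big(\big(-\log p_S(X_S)\big)_S,\ \Big(\log\frac{p_S(X_S)}{\tilde p_S(X_S)}\Big)_S\Big).$$
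A linear form
$$T(h,\theta)=\sum_S c_S\,h(S)+\sum_S b_S\,\theta(S)$$
defines the *Shannon-type functional* $T(p,\tilde p):=\mathrm E\,T(\xi)$. One-sample functionals correspond to $b=0$. The basic examples are the *mutual informations* and the *divergences*
$$I_{A,B}:=h(A)+h(B)-h(A\cup B),\qquad K_S:=\theta(S),$$
where $A$ and $B$ are nonempty and disjoint. We call such a pair $(A,B)$ a *split* of $A\cup B$.

The model may assume finiteness of other functionals besides $T$. Fix forms $T^{(1)}=T,T^{(2)},\dots,T^{(r)}$ and let
$$\Psi:=\sum_i|T^{(i)}|,\qquad \mathcal P_\Psi:=\{(p,\tilde p):\ p\ll\tilde p,\ \mathrm E\,\Psi(\xi)<\infty\}.$$
The natural domain is the case $r=1$.

With $h(\emptyset)=0$, Möbius inversion gives
$$\sum_Sc_Sh(S)=\sum_S\alpha_SJ_S(h),\qquad \alpha_S:=\sum_{W\supset S}c_W,\qquad J_S(h):=\sum_{A\subset S}(-1)^{|S\setminus A|}h(A).\tag{1}$$
For any split $(A,B)$ of $S$,
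$$J_S=-\sum_{\emptyset\ne A'\subset A}\ \sum_{\emptyset\ne B'\subset B}(-1)^{|S|-|A'|-|B'|}I_{A',B'} .\tag{2}$$
To see this, include the zero terms with $A'$ or $B'$ empty. The terms $h(A')$ and $h(B')$ then cancel.

Let $\Gamma$ be the set of pairs $(h,\theta)$ such that $\theta$ is nonnegative and nondecreasing under inclusion, and
$$h(S)=H(Y_S)+t|S|$$
for some $t\in R$ and some random vector $Y=(Y_1,\dots,Y_k)$ with finitely many values. Here $H$ is discrete entropy, so $h$ is the entropy vector of a step density. Independent products show that $\Gamma$ is closed under addition. All $I_{A,B}$ and $K_S$ are nonnegative on $\Gamma$.

**Theorem 1.** *The following are equivalent.*

*(i) $T$ is estimable on $\mathcal P_\Psi$.*

*(ii) The form $T$ is a linear combination of mutual informations and divergences, each of which is finite throughout $\mathcal P_\Psi$.*

*(iii) For some $C<\infty$, every $S$ with $\alpha_S\ne0$ has a split $(A,B)$ with $I_{A,B}\le C\Psi$ on $\Gamma$, and every $S$ with $b_S\neq0$ satisfies $K_S\le C\Psi$ on $\Gamma$.*

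*Under these conditions, $T(\hat h,\hat\theta)$ is strongly consistent if $j\to\infty$ slowly enough, where*
$$\hat h(S):=-\sum_E\hat P(E)\log\hat P(E),\qquad \hat\theta(S):=\sum_E\hat P(E)\log\frac{\hat P(E)}{\hat Q(E)+1/(jM)} .$$
*Here $E$ ranges over the $M$ cells of the product partition $\mathcal A_j^S$, and $\hat P,\hat Q$ are the cell frequencies in the two samples.*

**Remark 1.** *(i)* A singleton has no split. Thus (iii) requires $\alpha_{\{i\}}=0$ for every $i$, that is, $T$ must be balanced in the sense of Chan (2003). If all $T^{(i)}$ are balanced, a diffeomorphism of each component leaves $T^{(i)}(\xi)$ unchanged. Restricting the densities to the unit cube then does not change the answer.

*(ii)* A form that is estimable on its natural domain cannot take both signs on $\Gamma$. Indeed, let $G$ be the sum of the mutual informations and divergences in condition (iii). By that condition and (2), $|T|$ and $G$ are within constant factors of each other on $\Gamma$. If $T(\gamma_1)>0>T(\gamma_2)$, there are integers $n_1,n_2\to\infty$ for which $T(n_1\gamma_1+n_2\gamma_2)$ stays bounded. But $G(n_1\gamma_1+n_2\gamma_2)\ge n_1G(\gamma_1)\to\infty$.

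## 3 Estimation of Rényi-type functionals

A *join* $\mathcal H$ consists of a finite set $V$ of attributes and $k\ge2$ terms. Term $e$ has a label $\mu(e)\in\{1,\dots,m\}$ and an ordered tuple $v(e)$ of $\nu_{\mu(e)}\ge1$ distinct attributes. The density $p_\mu$ is defined on $(R^d)^{\nu_\mu}$. We assume that every label and every attribute is used. We also assume that $\mathcal H$ is connected, two terms being adjacent if they share an attribute. Define
$$\Lambda(f_1,\dots,f_k):=\int_{(R^d)^V}\prod_{e=1}^kf_e(x_{v(e)})\,dx,\qquad q_{\mathcal H}(p):=\Lambda(p_{\mu(1)},\dots,p_{\mu(k)}),$$
and $\kappa:=\sum_e\nu_{\mu(e)}-|V|\ge1$. The functionals $q_{k_1,k_2}$ are the case $|V|=1$, where $\kappa=k-1$.

For distinct indices $i_1,\dots,i_k$, assign observation $i_e$ of sample $\mu(e)$ to term $e$. Call this assignment a *match* if, for each attribute, all entries assigned to it are $\epsilon$-close to the first of them. Let $\tilde Q_n$ be the proportion of matches divided by $|B_\epsilon|^\kappa$. For $|V|=1$, this is the estimator studied by Källberg and Seleznjev, except that indices are also kept distinct across samples.

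When $m=1$, we call $\mathcal H$ *weakly norming* if
$$\Lambda(f_1,\dots,f_k)\le\prod_{e=1}^kq_{\mathcal H}(f_e)^{1/k}\tag{3}$$
for all bounded, compactly supported $f_e\ge0$ (cf. Hatami, 2010; Conlon and Lee, 2017).

**Theorem 2.** *The functional $q_{\mathcal H}$ is estimable on its natural domain if and only if $m=1$ and $\mathcal H$ is weakly norming. In that case, $\tilde Q_n\to q_{\mathcal H}(p)$ in mean square whenever $q_{\mathcal H}(p)<\infty$, $\epsilon\to0$ and $n\epsilon^{d\kappa}\to\infty$.*

For a single attribute, we can allow a general integrand and a general integrability assumption. Let $\phi:[0,\infty)^m\to R$ be continuous. Let $\Phi:[0,\infty)^m\to[0,\infty)$ be Borel, with
$$\Phi(0)=0,\qquad \Phi(z)\ge|\phi(z)|+\|z\|_1 .$$
Put $\mathcal Q_\Phi:=\{p:\int\Phi(p(x))\,dx<\infty\}$. The term $\|z\|_1$ places no restriction on densities, and $\Phi=|\phi|+\|\cdot\|_1$ gives the natural domain.

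**Theorem 3.** *The functional $\int\phi(p(x))\,dx$ is estimable on $\mathcal Q_\Phi$ if and only if there is $C<\infty$ such that*
$$\Big|\phi\Big(\sum_i\lambda_iz_i\Big)\Big|\le C\sum_i\lambda_i\Phi(z_i)\tag{4}$$
*for all finite convex combinations of points $z_i\in[0,\infty)^m$. In that case, the plug-in estimator based on histograms on the cubes of $\mathcal A_j$ is strongly consistent if $j\to\infty$ slowly enough.*

Condition (4) says that $|\phi|$ is dominated by a multiple of the convex envelope of $\Phi$.

**Remark 2.** Theorems 1 and 2 reduce estimability to information inequalities and to inequality (3). We do not provide a general procedure for deciding these inequalities. In the examples below they are elementary or known.

## 4 Applications

### 4.1 Estimation of dependence measures

Write $X_{-i}$ for all components except $X_i$. The total correlation and the dual total correlation (Han, 1978) are
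$$TC:=\sum_{i\ge2} I(X_i;X_1,\dots,X_{i-1}),\qquad DTC:=h(X)-\sum_ih(X_i\mid X_{-i})=\sum_iI(X_i;X_{-i})-TC .$$
Both are estimable on their natural domains. For $TC$ this is Theorem 1(ii). For $DTC$, the chain rule started at $X_i$ gives $DTC\ge I(X_i;X_{-i})$ on $\Gamma$. Since $DTC$ is balanced, condition (iii) holds with the splits $(\{i\},S\setminus\{i\})$.

For $k\ge3$, the difference $TC-DTC$ is the O-information (Rosas et al., 2019); for $k=3$ it is the interaction information. It is positive for $k$ equal fair bits, and negative for fair bits conditioned on even parity. By Remark 1(ii), it is not estimable on its natural domain.

**Example 1.** Let $T=I(X_1;X_2\mid X_3)$, so that $\alpha_{\{1,2,3\}}=-1$. Take independent fair bits $Y_1,Y_2$ and $Y_3=(Y_1,Y_2)$. Both $T$ and $I(Y_1;Y_2)$ vanish, while every split of $\{1,2,3\}$ has positive mutual information. Hence $T$ is not estimable, even if $I(X_1;X_2)$ is also assumed finite. If instead $I(X_1;X_3)$ is assumed finite, then $T=I(X_1;X_2,X_3)-I(X_1;X_3)$ is estimable.

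### 4.2 Estimation of divergence

The conditional Kullback–Leibler divergence $K_{\{1,2\}}-K_{\{1\}}$ is not estimable on its natural domain, since $\theta\equiv1$ violates Theorem 1(iii). For the functionals considered by Källberg and Seleznjev, we have the following.

**Proposition 4.** *(i) $D_s$, $s>1$, is estimable on its natural domain if and only if $s\le2$.*

*(ii) Let $\phi(x,y)=a_0x^2+a_1xy+a_2y^2$. Then $\int\phi(p_1,p_2)$ is estimable on its natural domain if and only if $a_1^2=4a_0a_2$ or $\phi$ has no zero in $[0,\infty)^2\setminus\{0\}$.*

### 4.3 Estimation of entropy, variability and join sizes

Differential entropy, conditional entropy and cross-entropy are unbalanced, so they are not estimable on any model $\mathcal P_\Psi$. The case $k=1$ gives a negative answer to a question of Devroye and Györfi (2021).

By Theorem 2, finiteness suffices for $q_{k,0}$, but not for $q_{k_1,k_2}$ with $k_1,k_2\ge1$. The counterexamples have $q_{\mathcal H}>0$, so the negative conclusion also holds for the differential variability. The next result shows what must be added.

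**Proposition 5.** *Let $k_1,k_2\ge1$ and $k=k_1+k_2$.*

*(i) For $1\le r,s<\infty$, the functional $q_{k_1,k_2}$ is estimable on $\{p_1\in L_r,\ p_2\in L_s,\ q_{k_1,k_2}<\infty\}$ if and only if $k_1/r+k_2/s\le1$.*

*(ii) If $q_{k_1,k_2}$ is estimable on $\mathcal Q_\Phi$, then $\tilde Q_n$ is mean square consistent there whenever $\epsilon\to0$ and $n\epsilon^{d(k-1)}\to\infty$.*

**Example 2.** Consider self-joins of one relation with two attributes. Even cycles and complete bipartite graphs, with edges oriented from one part to the other, are weakly norming (Hatami, 2010). Their functionals can therefore be estimated whenever finite. The path functional $\int p(x,y)p(x',y)p(x',y')$ cannot. Indeed, on an $N\times N$ grid of unit cells, let $f_1,f_2,f_3$ be the indicators of the first column, the corner cell and the first row. The two sides of (3) are then $N^2$ and $N^{4/3}$.

## 5 Proofs

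For nonnegative integrable functions, write $f_l\rightharpoonup f$ if the $f_l$ have a common integrable majorant and $\int_Af_l\to\int_Af$ for every Borel set $A$. Because of the majorant, it suffices to check boxes $A$. Hence this convergence is preserved by tensor products.

Given a cube $E$ and positive numbers $\lambda_1,\dots,\lambda_r$ with sum at most one, cut $E$ into $l$ equal parallel slabs. In each slab, choose disjoint parallel subslabs of relative volumes $\lambda_1,\dots,\lambda_r$. Let $E_{i,l}$ be the union of the $i$th subslabs. These *interlaced sets* are disjoint for fixed $l$, and
$$|E_{i,l}|=\lambda_i|E|,\qquad U(E_{i,l})\rightharpoonup U(E)\quad\text{as } l\to\infty .$$

**Lemma 1.** *Let $u_0$ and $u_{j,l}$, $j\in\mathbb N$, $l\in\mathbb N\cup\{\infty\}$, be $m$-tuples of nonnegative functions. Assume, componentwise, that $u_{j,l}\rightharpoonup u_{j,\infty}$ and that $\int u_{j,l}$ does not depend on $l$. Put $p_\omega:=u_0+\sum_ju_{j,\omega_j}$. Suppose that $p_\omega\in\mathcal P$ whenever at most one $\omega_j$ is infinite. Suppose also that, for every $\omega\in\mathbb N^{\mathbb N}$, replacing any one coordinate by $\infty$ changes $T(p_\omega)$ by at least $1$. Then $T$ is not estimable on $\mathcal P$.*

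*Proof.* Let $T_n$ be consistent. For $N\in\mathbb N$ and rational $t$, consider the condition
$$P_p(|T_n-t|\le1/3)\ge1/2\quad\text{for all }n\ge N.\tag{5}$$
For $p\in\mathcal P$, it implies $|T(p)-t|\le1/3$.

The masses of the blocks are summable, so $\omega\mapsto p_\omega$ is continuous from $\mathbb N^{\mathbb N}$ to $L_1$. Thus the sets of $\omega$ for which $p_\omega$ satisfies (5) are closed. By consistency they cover $\mathbb N^{\mathbb N}$. By Baire's theorem, one of them contains all sequences that agree with some $\omega^0$ in the first $j-1$ coordinates.

Let the $j$th coordinate of $\omega^0$ tend to infinity, and call the limiting tuple $p^*$. For each $n$, the joint densities of the samples converge in the sense of $\rightharpoonup$. Hence $p^*$ satisfies (5) with the same $N$ and $t$. Therefore $|T(p^*)-T(p_{\omega^0})|\le2/3$, a contradiction. $\square$

**Lemma 2.** *Let $F_j(p)$ be a continuous function of finitely many cell probabilities, and suppose that $F_j(p)\to T(p)$ for all $p\in\mathcal P$. Then the empirical version $\hat F_j$ is strongly consistent on $\mathcal P$ if $j\to\infty$ slowly enough.*

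*Proof.* By uniform continuity and Hoeffding's inequality, there is $n_j$ such that $P_p(|\hat F_j-F_j(p)|>1/j)\le n^{-2}$ for all $p$ and all $n\ge n_j$. Take $j(n)\to\infty$ with $n\ge n_{j(n)}$ eventually, and apply the Borel–Cantelli lemma. $\square$

The quantity $J_S$ may vanish for strongly dependent variables. The next lemma shows that it can be made large by coarsening each variable separately, unless some split is nearly independent. Write $H_Z(A):=H(Z_A)$.

**Lemma 3.** *Let $(Y_i)_{i\in S}$ have finitely many values, with $s:=|S|\ge2$. Suppose that $I(Y_A;Y_B)\ge D>0$ for every split $(A,B)$ of $S$. Let $Y^N$ consist of $N$ independent copies of $Y$. Then there are maps $g_i$, depending on $N$, such that $Z_i:=g_i(Y_i^N)$ satisfy*
$$|J_S(H_Z)|\ge N4^{-s}D/s-O(\sqrt N).$$

*Proof.* For $r\in[0,\infty)^S$, write $r(B):=\sum_{i\in B}r_i$ and
$$\rho_A(r):=\min_{B\subset A}\{H(Y_B)+r(A\setminus B)\},\qquad F(r):=\sum_{A\subset S}(-1)^{|S\setminus A|}\rho_A(r).$$

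We first find maps with $J_S(H_Z)=NF(r)+O(\sqrt N)$. Choose the $g_i$ independently and uniformly among all maps into $\{1,\dots,\lceil e^{Nr_i}\rceil\}$. For every choice, subadditivity of entropy gives
$$H(Z_A)\le N\rho_A(r)+s\log2.\tag{6}$$
Let $P_B$ be the probability function of $Y_B^N$, and let $P^g$ be that of $Z_A$ given the maps. Fix a value $y$ of $Y_A^N$. Group all values $y'$ according to $B=\{i:y_i'=y_i\}$. This gives
$$\mathrm E_g\,P^g(g(y))\le\sum_{B\subset A}P_B(y_B)\,e^{-Nr(A\setminus B)} .$$
By Jensen's inequality,
$$\mathrm E_gH(Z_A)\ge\mathrm E\min_{B\subset A}\{-\log P_B(Y_B^N)+Nr(A\setminus B)\}-s\log2\ge N\rho_A(r)-O(\sqrt N),$$
because $-\log P_B(Y_B^N)$ has mean $NH(Y_B)$ and variance $O(N)$. The sum over $A$ of the nonnegative gaps in (6) therefore has mean $O(\sqrt N)$. Some choice of maps makes all these gaps $O(\sqrt N)$, as required.

It remains to find $r$ with $|F(r)|\ge4^{-s}D/s$. For an ordering $\sigma$ of $S$, let $r_i^\sigma$ be the conditional entropy of $Y_i$ given its predecessors. Then $r^\sigma(S)=H(Y_S)$ and $r^\sigma(B)\le H(Y_B)$. If $B$ is nonempty and proper, and $\sigma$ lists $S\setminus B$ first, then $r^\sigma(B)\le H(Y_B)-D$. Such orderings form a fraction at least $2^{-s}$ of all orderings. The average $r^0$ of the $r^\sigma$ thus satisfies
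$$r^0(S)=H(Y_S),\qquad r^0(B)\le H(Y_B)-2^{-s}D\quad(\emptyset\ne B\ne S),\qquad r_i^0\ge H(Y_i)/s\ge D/s .$$

Fix $i_0\in S$ and put $\tau:=2^{-s}D/s$. For $W\subset S$, let $r^W:=r^0+\tau(1_W-1_{\{i_0\}})$. These vectors are nonnegative, and $r^W(B)\le H(Y_B)$ for every proper subset $B$. Hence
$$\rho_S(r^W)=\min\{H(Y_S),r^W(S)\}=H(Y_S)-\tau1\{W=\emptyset\}.$$
Each $\rho_A$ with $A\ne S$ is independent of at least one coordinate. Consequently,
$$\sum_{W\subset S}(-1)^{|W|}F(r^W)=\sum_{W\subset S}(-1)^{|W|}\rho_S(r^W)=-\tau ,$$
and $|F(r^W)|\ge2^{-s}\tau$ for some $W$. $\square$

*Proof of Theorem 1.* **(ii)⇒(i).** We use the following standard fact (Pinsker, 1964). The Kullback–Leibler divergences on a refining sequence of finite partitions that generates the σ-field increase to the full divergence. In particular, binned mutual informations converge.

Let $F_j$ be the population version of $\hat\theta(S)$, with cell probabilities $P,Q$. Then $F_j\le K_S(p,\tilde p)$. For $i\le j$, the log-sum inequality gives
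$$F_j\ge\sum_{E\in\mathcal A_i^S}P(E)\log\frac{P(E)}{Q(E)+1/j}.$$
Letting $j\to\infty$ and then $i\to\infty$ shows that $F_j\to K_S(p,\tilde p)$. Under (ii), the population version of $T(\hat h,\hat\theta)$ therefore converges to $T(p,\tilde p)$. Lemma 2 gives (i) and the last assertion of the theorem.

**(iii)⇒(ii).** Let $G$ be a mutual information or divergence with $G\le C\Psi$ on $\Gamma$, and let $(p,\tilde p)\in\mathcal P_\Psi$. We show that $G(p,\tilde p)<\infty$. The individual entropies need not exist, so we truncate. Put
$$E_R:=\{x:|x|\le R,\ |\xi(x)|\le R\},\qquad \pi_R:=P(X\in E_R)\to1,\qquad f:=p1_{E_R}/\pi_R .$$
Let $h_f(S):=-\int f_S\log f_S$ and $\theta_f(S):=\int f_S\log(f_S/\tilde p_S)$.

The density $f$ is bounded and compactly supported. By bounded convergence, $h_f$ is the limit of the entropy vectors of its dyadic averages. The function $\theta_f$ is finite, nonnegative and nondecreasing. Thus $(h_f,\theta_f)$ lies in the closure of $\Gamma$. Moreover,
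$$\mathrm E(\xi\mid X\in E_R)=(h_f+\delta,\theta_f-\delta),\qquad \delta(S):=\int f_S\log(f_S/p_S).$$
Since $f_S\le p_S/\pi_R$, we have $0\le\delta(S)\le\log(1/\pi_R)$. As $\Psi$ is a seminorm, it follows that
$$\mathrm E(G(\xi)\mid X\in E_R)\le C\,\mathrm E\Psi(\xi)/\pi_R+o(1).$$
The negative part of $G(\xi)$ is integrable, because $\mathrm Ee^{-G(\xi)}\le1$. Letting $R\to\infty$ gives $G(p,\tilde p)<\infty$.

Finiteness of $I_{A,B}$ implies finiteness of $I_{A',B'}$ for $A'\subset A$ and $B'\subset B$. Now (1) and (2) give (ii).

**(i)⇒(iii).** Suppose that (iii) fails. We construct blocks for Lemma 1.

*Step 1. A pair of densities.* Fix a finite-valued $Y$, a number $t$, variables $Z_i=g_i(Y_i)$, and nonnegative nondecreasing set functions $\theta'\le\theta$. Let $t_1,\dots,t_k$ be sufficiently large.

For each $i$, take disjoint cubes $E_z^i\subset R^d$ of volume $e^{t_i}$, indexed by the values $z$ of $Z_i$. For every value $y$ of $Y_i$, take two interlaced sets $E^i_{y,l}$ and $\bar E^i_{y,l}$ of volume $e^t$ in $E^i_{g_i(y)}$. Choose all these sets disjoint for fixed $i$ and $l$. Put
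$$f_l:=\mathrm E\bigotimes_iU(E^i_{Y_i,l}),\qquad \bar f_l:=\mathrm E\bigotimes_iU(\bar E^i_{Y_i,l}),\qquad f_\infty=\bar f_\infty:=\mathrm E\bigotimes_iU(E^i_{Z_i}).$$

Fix a translation of $R^d$ that moves the union of all the cubes off itself. Let $f^W$ denote the density $f$ with this translation applied to the components outside $W$. For $l\le\infty$, define
$$\tilde f_l:=2^{-k-1}\sum_{W\ne\emptyset}\big(e^{-\theta(W)}f_l^W+e^{-\theta'(W)}\bar f_l^W\big)+\beta f_l^\emptyset ,$$
where $\beta>0$ makes the total mass one. Then $f_l\ll\tilde f_l$ and $(f_l,\tilde f_l)\rightharpoonup(f_\infty,\tilde f_\infty)$.

On the set where $(f_l)_S>0$, the $S$-marginal of $f_l^W$ equals $(f_l)_S$ if $W\supset S$, and vanishes otherwise. The $S$-marginal of $\bar f_l^W$ vanishes there when $l<\infty$, and equals that of $f_l^W$ when $l=\infty$. By monotonicity of $\theta$ and $\theta'$, the logarithm of $(f_l)_S/(\tilde f_l)_S$ on this set is a constant within $(k+1)\log2$ of $\theta(S)$ for $l<\infty$, and of $\theta'(S)$ for $l=\infty$.

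Let $\zeta(S):=-\log P_S(Y_S)+t|S|$, where $P_S$ is the probability function of $Y_S$. The value $\psi$ of $\mathrm E\Psi(\xi)$ under $(f_l,\tilde f_l)$ is the same for all finite $l$, and
$$\psi=\mathrm E\Psi(\zeta,\theta)+O(1),\qquad T_\infty:=T(f_\infty,\tilde f_\infty)=T(H_Z,\theta')+\sum_i\alpha_{\{i\}}t_i+O(1).\tag{7}$$
The $O(1)$ terms are bounded in terms of $k$ and $\Psi$ only.

*Step 2. The ratio $|T_\infty|/(1+\psi)$ is unbounded.* If some $\alpha_{\{i\}}\ne0$, let $t_i\to\infty$ with everything else fixed. So assume that $T$ is balanced.

For $\gamma=(h,\theta)\in\Gamma$, with $h$ given by $(Y,t)$, we apply Step 1 to $(Y^N,Nt,N\theta)$. Then $\zeta$ is a sum of $N$ i.i.d. vectors with mean $h$, and
$$\psi=N\Psi(\gamma)+O(\sqrt N).\tag{8}$$
Fix $\eta>0$. There are two ways in which (iii) can fail.

First, suppose that $b_S\ne0$ and $K_S$ is not bounded by a multiple of $\Psi$. Choose $\gamma$ with $\Psi(\gamma)<\eta\theta(S)$. Choose $S^*\supset S$ maximal subject to $b_{S^*}\ne0$. Take $Z$ constant and $\theta'(W):=N\theta(S)1\{W\supset S^*\}$, so that $\theta'\le N\theta$. By (7), $T_\infty=Nb_{S^*}\theta(S)+O(1)$. By (8), the lower limit of the ratio as $N\to\infty$ is at least $|b_{S^*}|/\eta$.

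Second, suppose that $\alpha_S\ne0$, $|S|\ge2$, and no split of $S$ has the required bound. For each split, choose $\gamma_{A,B}\in\Gamma$ with $\Psi(\gamma_{A,B})<\eta I_{A,B}(\gamma_{A,B})$. After multiplying these vectors by positive integers, we may assume that all the numbers $I_{A,B}(\gamma_{A,B})$ lie in a common interval $[D,2D]$, $D>0$. Their sum $\gamma$ satisfies
$$I_{A,B}(\gamma)\ge D\quad\text{for every split of }S,\qquad \Psi(\gamma)\le2^{k+1}\eta D .$$
Take $Z$ from Lemma 3. For $W\subset S$, let $Z^W$ agree with $Z$ on $W$ and be constant on the other components. By (1),
$$T(H_{Z^W},0)=\sum_{\emptyset\neq A\subset W}\alpha_AJ_A(H_Z).$$
Möbius inversion gives
$$\alpha_SJ_S(H_Z)=\sum_{W\subset S}(-1)^{|S\setminus W|}\,T(H_{Z^W},0).$$
Thus, for some $W$,
$$|T(H_{Z^W},0)|\ge|\alpha_S|N8^{-k}D/k-O(\sqrt N).$$
Use this $Z^W$ and $\theta'=0$ in Step 1. By (7) and (8), the lower limit of the ratio is at least $|\alpha_S|16^{-k}/(2k\eta)$.

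Since $\eta$ is arbitrary, the ratio is unbounded in both cases.

*Step 3. Assembling the blocks.* For each $j\ge1$, choose a construction with $|T_\infty|\ge2^{j+2}(1+\psi)$. Put $w_j:=2/|T_\infty|$ and $u_{j,l}:=w_j(f_l,\tilde f_l)$. Then $w_j(1+\psi)\le2^{-j-1}$. Let both components of $u_0$ be uniform on one cube, with mass $w_0:=1-\sum_{j\ge1}w_j$. Translate the blocks so that their projections on each of the $k$ components are disjoint.

On block $j$, every marginal of the total density equals $w_j$ times the corresponding marginal of that block. The mixing therefore adds $\log(1/w_j)$ to each entropy coordinate of $\xi$ and leaves the divergence coordinates unchanged. We have $\sum_jw_j\log(1/w_j)<\infty$, and $\xi$ takes finitely many values on a block with $l=\infty$. Hence all pairs required in Lemma 1 belong to $\mathcal P_\Psi$.

Replacing a finite $l$ by $\infty$ in block $j$ changes $T$ by at least $w_j(|T_\infty|-\psi)\ge1$. By Lemma 1, $T$ is not estimable. $\square$

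*Proof of Theorem 2.* **Sufficiency.** Inequality (3) forces each attribute to occupy the same position in all tuples that contain it. To see this, take disjoint cubes $E_v$, $v\in V$, and let $f_e$ be the indicator of the product of the cubes listed in $v(e)$. The left side of (3) is positive. If some attribute occupied two positions, every $q_{\mathcal H}(f_e)$ would vanish.

It follows, by a change of variables, that $q_{\mathcal H}(p(\cdot+a))=q_{\mathcal H}(p)$ for every $a\in(R^d)^{\nu_1}$. The definition of a match gives
$$\mathrm E\tilde Q_n=\mathrm E\,\Lambda\big(p(\cdot+\epsilon W_1),\dots,p(\cdot+\epsilon W_k)\big).$$
Here the entry of $W_e$ is zero at the first occurrence of an attribute, and the other entries are independent and uniform in the unit ball. By (3) and monotone convergence, $\mathrm E\tilde Q_n\le q_{\mathcal H}(p)$.

For every bounded, compactly supported $f$ with $0\le f\le p$, continuity of translations in $L_1$ gives $\liminf\mathrm E\tilde Q_n\ge q_{\mathcal H}(f)$. Letting $f\uparrow p$, we obtain $\mathrm E\tilde Q_n\to q_{\mathcal H}(p)$.

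The variance of a $U$-statistic of degree $k$ is at most $k/n$ times that of its kernel (Lee, 1990). Our kernel takes values in $[0,|B_\epsilon|^{-\kappa}]$, so
$$\mathrm{Var}(\tilde Q_n)\le\frac{k\,\mathrm E\tilde Q_n}{n|B_\epsilon|^\kappa}\to0.\tag{9}$$

**Necessity.** For arrays indexed by a finite set $\Omega$, define $\Lambda$ and $q_{\mathcal H}$ using counting measure. Suppose that $m\ge2$ or that (3) fails. We claim that, for every $R$, there are a finite $\Omega$ and $m$-tuples $g^{(1)},\dots,g^{(k)}$ of nonnegative arrays with
$$q_{\mathcal H}\Big(\sum_ig^{(i)}\Big)>R\sum_iq_{\mathcal H}(g^{(i)}).\tag{10}$$

If $m\ge2$, let $\Omega$ be a single point and let $g^{(e)}$ be the $\mu(e)$th unit vector. The right side is then zero and the left side is positive.

If $m=1$, dyadic approximation shows that (3) fails for some arrays $f_e$. Rescale them so that $q_{\mathcal H}(f_e)\le1$ for all $e$ and $\lambda:=\Lambda(f_1,\dots,f_k)>1$. Let $g^{(e)}$ be the $N$th tensor power of $f_e$, with index set $\Omega^N$. Then $q_{\mathcal H}(g^{(e)})\le1$ and $q_{\mathcal H}(\sum_eg^{(e)})\ge\lambda^N$. This proves (10).

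For block $j$, use (10) with $R=2^{j+1}k^\kappa$. Take disjoint cubes $E_y$, $y\in\Omega$, of volume $s$. Divide each into $k$ interlaced sets $E_{y,i,l}$ of equal volume, and put $E_{y,i,\infty}:=E_y$. Define component $\mu$ of $u_{j,l}$ as
$$\tau\sum_{i=1}^k\ \sum_{y\in\Omega^{\nu_\mu}}g_\mu^{(i)}(y)\bigotimes_{r=1}^{\nu_\mu}U(E_{y_r,i,l}).$$
Its mass does not depend on $l$ or $s$, and $u_{j,l}\rightharpoonup u_{j,\infty}$.

For finite $l$, connectedness forces all attributes in a nonzero product to have the same index $i$. Hence
$$q_{\mathcal H}(u_{j,l})=\tau^k(s/k)^{-\kappa}\sum_iq_{\mathcal H}(g^{(i)}),\qquad q_{\mathcal H}(u_{j,\infty})=\tau^ks^{-\kappa}q_{\mathcal H}\Big(\sum_ig^{(i)}\Big).$$
Choose $\tau>0$ so that each mass is at most $2^{-j-1}$. Then choose $s$ so that $q_{\mathcal H}(u_{j,\infty})=2$, which is possible since $\kappa\ge1$. By (10), $q_{\mathcal H}(u_{j,l})\le2^{-j}$ for finite $l$.

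Use disjoint cubes for different blocks. Let $u_0$ spread the remaining masses uniformly on the powers of one further cube. By connectedness, $q_{\mathcal H}$ is additive over the blocks, and Lemma 1 applies. $\square$

*Proof of Theorem 3.* Under (4), the convex hull of the graph of $\Phi$ lies in the closed set $\{(z,t):|\phi(z)|\le Ct\}$. Therefore
$$|\phi(\mathrm EZ)|\le C\,\mathrm E\Phi(Z)\tag{11}$$
for every integrable random vector $Z$ in $[0,\infty)^m$.

Let $\Pi_j$ average over the cubes of $\mathcal A_j$ and give zero outside them. Then $\phi(\Pi_jp)\to\phi(p)$ almost everywhere. By (11), $|\phi(\Pi_jp)|\le C\Pi_j\Phi(p)$, and the right side converges in $L_1$. Generalized dominated convergence gives $\int\phi(\Pi_jp)\to\int\phi(p)$. Lemma 2 yields consistency.

If (4) fails, choose for each $j$ a convex combination $z=\sum_i\lambda_iz_i$ with $|\phi(z)|>2^{j+2}\sum_i\lambda_i\Phi(z_i)$. Take a cube $E$ of volume $2/|\phi(z)|$, with interlaced sets of proportions $\lambda_i$, and put
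$$u_{j,l}:=\sum_iz_i1_{E_{i,l}},\qquad u_{j,\infty}:=z1_E .$$
Then $|\int\phi(u_{j,\infty})|=2$, while $\int\Phi(u_{j,l})\le2^{-j-1}$ for finite $l$. The latter bound also controls the masses and $\int|\phi(u_{j,l})|$. Take the cubes disjoint, put the remaining masses uniformly on one further cube, and apply Lemma 1. $\square$

*Proof of Proposition 4.* Let $\phi$ be homogeneous of degree $s>1$ and satisfy (4) with $\Phi=|\phi|+\|\cdot\|_1$. Scaling all $z_i$ to infinity shows that (4) also holds with $|\phi|$ in place of $\Phi$. If $\phi(z_0)=0$, apply this to the midpoint of $2z_0$ and $2tw$ to get
$$\phi(z_0+tw)=O(t^s)\quad\text{as }t\downarrow0,\qquad w\in[0,\infty)^2.\tag{12}$$

*(i)* The integrand of $D_s$ satisfies $\phi(1+t,1)\sim st^2/2$, which violates (12) if $s>2$. For $1<s\le2$ and $x,y>0$, Taylor's formula gives
$$\phi(x,y)=s\int_0^1(1-t)\frac{(x-y)^2}{(tx+(1-t)y)^{2-s}}\,dt .$$
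This function is convex, because $u^2/v$ is convex and decreasing in $v$, and the denominator is concave. By continuity, $\phi$ is convex on the closed quadrant. As $\phi\ge0$, condition (4) holds.

*(ii)* If $a_1^2=4a_0a_2$, then $|\phi|$ is convex. If $\phi$ has no nontrivial zero in the quadrant, then $|\phi|$ is comparable to $|z|^2$. In both cases (4) holds. Otherwise, $\phi$ has a zero in the quadrant at which its gradient does not vanish, contradicting (12) with $s=2$. $\square$

*Proof of Proposition 5.* *(i)* Put $\phi:=x^{k_1}y^{k_2}$, $G:=x^r+y^s+x+y$ and $\Phi:=\phi+G$. Applied to the midpoint of $(2x,0)$ and $(0,2y)$, condition (4) gives $\phi\le C'G$. Taking $x=t^{1/r}$, $y=t^{1/s}$ and $t\to\infty$ yields $k_1/r+k_2/s\le1$.

Conversely, suppose that this inequality holds. If $G\ge1$, then $\phi\le G^{k_1/r+k_2/s}\le G$. If $G<1$, then $\phi\le x\le G$. Since $G$ is convex, (4) follows.

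*(ii)* Let $A_\epsilon$ denote averaging over the ball of radius $\epsilon$. By symmetry, assume that the first term has label 1. Then
$$\mathrm E\tilde Q_n=\int g_\epsilon,\qquad g_\epsilon:=A_\epsilon\big[p_1(A_\epsilon p_1)^{k_1-1}(A_\epsilon p_2)^{k_2}\big].$$
For $f\ge0$ and $|y-x|<\epsilon$, we have $A_\epsilon f(y)\le2^dA_{2\epsilon}f(x)$. With $f=|p_i-p_i(x)|$, this shows that $g_\epsilon\to\phi(p)$ at all common Lebesgue points. With $f=p_i$ and (11), it gives
$$g_\epsilon\le2^{dk}\phi(A_{2\epsilon}p)\le2^{dk}C\,A_{2\epsilon}\Phi(p).$$
The right side converges in $L_1$, so $\mathrm E\tilde Q_n\to q_{k_1,k_2}$. Treating the $i$th observations of the two samples as one vector, we obtain (9) with $\kappa=k-1$. $\square$
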